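# Principal-Agent Bandit Games with Learning Agents and Rarely Revised Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who pays a learning agent to play an arm faces a price that moves whenever the agent updates her estimates. Liu and Ratliff (2025) obtained $\widetilde O(T^{2/3})$ regret for linear rewards and for exploratory agents, using algorithms that change the incentive only polylogarithmically often. They asked whether these bounds can be improved. We determine the minimax regret in both settings as a function of the number $S$ of changes, up to logarithmic factors.

For linear rewards it is $\sqrt T+T^{2/3}S^{-1/3}$, so the exponent $2/3$ is optimal for all algorithms that change incentives as rarely as theirs. For their exploratory agent it is $\sqrt T+T^{5/8}S^{-1/4}$. If each change may instead install a time-varying schedule, the first rate stays the same and the second falls to $\sqrt T+T^{3/5}S^{-1/5}$. The $S$-dependent lower bounds use two arms and hold even if the principal knows the instance and observes the agent's rewards.

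## 1. Introduction

Online platforms use discounts to steer customers who are still learning what they like. Discounts are usually set in campaigns and revised occasionally, whereas a customer's opinion changes with every purchase.

Principal-agent bandit games model this interaction. Scheid et al. (2024) obtain $\widetilde O(\sqrt T)$ regret when the agent knows her mean rewards, and Dogan et al. (2023) obtain $\widetilde O(T^{11/12})$ when she sometimes explores. Liu and Ratliff (2025) consider an agent who acts on empirical estimates. They recover $\widetilde O(\sqrt T)$ for i.i.d. rewards without exploration, but their bound becomes $\widetilde O(T^{2/3})$ if the rewards are linear or the agent explores. Their lower bound is the $\Omega(\sqrt T)$ inherited from ordinary bandits.

Their algorithms search for an incentive, add a margin, and hold it for a whole phase. The incentive therefore changes only $\widetilde O(K)$ or $\widetilde O(d)$ times, where $K$ is the number of arms and $d$ the dimension. In ordinary stochastic bandits, so few changes cost almost nothing. This raises two questions:

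1. *Is $T^{2/3}$ regret unavoidable for algorithms of this kind?*
2. *How often must a principal revise her incentives to reach a given regret?*

We answer both for two notions of revision. A *switch* posts a new incentive vector. A *plan* installs a new schedule of incentive vectors, which runs without feedback until the principal replaces it.

**Table 1.** Regret up to logarithmic factors. The last two columns are matching upper and lower bounds for fixed $K$ or $d$ and $S\ge\mathrm{polylog}(T)$, with an additive $\sqrt T$ omitted. The agent explores with probability at most $p_t$, and $0<\alpha<1$.

| Agent and rewards | Liu and Ratliff | $S$ switches | $S$ plans |
|---|---|---|---|
| Self-interested, linear | $d^{4/3}T^{2/3}$ | $T^{2/3}S^{-1/3}$ | $T^{2/3}S^{-1/3}$ |
| Exploratory, i.i.d., $p_t\approx t^{-1/2}$ | $K^{1/3}T^{2/3}$ | $T^{5/8}S^{-1/4}$ | $T^{3/5}S^{-1/5}$ |
| Exploratory, i.i.d., $p_t=t^{-\alpha}$ | left open | $T^{\frac{3-\alpha}4}S^{-1/4}+T^{1-\alpha}$ | $T^{\frac{4-2\alpha}5}S^{-1/5}+T^{1-\alpha}$ |

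Our contributions are the following.

- **Linear rewards.** With $T^{o(1)}$ switches or plans, the exponent $2/3$ cannot be improved, even for $d=1$. The factor $d^{4/3}$, however, can be removed from the leading term altogether using $\widetilde O(d^2)$ switches. Liu and Ratliff had asked whether it could be reduced to $d^{1/3}$.
- **Exploratory agents.** With polylogarithmically many switches, the exponent improves to $5/8$ and no further. With as many plans it is exactly $3/5$. The gain comes from a slowly falling offer that drags the agent's estimate along with it.
- **The cost of $\sqrt T$ regret.** In the first two rows of Table 1, $\widetilde\Theta(\sqrt T)$ revisions are necessary and sufficient for $\widetilde O(\sqrt T)$ regret. In particular, our lower bounds fail without a limit on revisions.

**Related Works.** Stochastic bandits reach near-optimal regret with $O(\log\log T)$ batches or switches per arm (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Linear bandits need only $O(d\log T)$ switches (Abbasi-Yadkori et al., 2011). Cheung et al. (2017) study demand learning with few price changes, and Dekel et al. (2014) prove a $T^{2/3}$ lower bound for adversarial bandits with switching costs. The lower bounds in this literature rest on hidden parameters, while ours hold with nothing hidden.

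The closest work on moving prices is by Paes Leme et al. (2021). They show that pricing against a martingale value with steps $\epsilon$ loses $\widetilde\Theta(\epsilon^{2/3})$ per round. Feng and Rezaeimoghadam (2026) treat drift under a variation budget. In both papers the seller has no means of slowing or steering the drift, whereas our principal can do both at a cost. Values that evolve through use appear in Chawla et al. (2016). The trade-off between the number of interventions and the distance of a random walk from a barrier goes back to Miller and Orr (1966), and our switch lower bound adapts the verification argument used for such problems.

Our algorithms borrow three ideas from Liu and Ratliff: playing bad arms to stabilize estimates, enlarging a searched incentive, and letting the agent compare arms on the principal's behalf.

**Notations.** We write $[x]_+=\max\{x,0\}$ and $\|x\|_M^2=x^\top Mx$. The letters $c,C$ denote positive absolute constants. $\widetilde O$ hides logarithmic factors, and the subscript in $\widetilde O_K$ or $\widetilde\Theta_K$ also hides factors polynomial in $K$. The horizon $T$ is assumed to exceed a sufficiently large constant.

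## 2. Preliminaries

We use the model of Liu and Ratliff (2025). There is a finite arm set $\mathcal A$ of size $K$. In round $t\le T$ the principal posts $\pi(t)\in\mathbb R_{\ge0}^{\mathcal A}$ and the agent plays $A_t$. The principal observes $A_t$, receives a reward of mean $\theta_{A_t}$, and pays $\pi_{A_t}(t)$. The agent privately receives a reward of mean $\mu_{A_t}$. Her estimates $\hat\mu_a(t)$ use the rounds before $t$.

**Agents.** A *self-interested* agent plays a maximizer of $\hat\mu_a(t)+\pi_a(t)$, with arbitrary tie-breaking. An *exploratory* agent may play any other arm. Given the past and $\pi(t)$, she does so with probability at most $p_t$, where $p_1\ge p_2\ge\cdots$ is known.

Let $E=\sum_{t\le T}p_t$. We assume $E\ge1$ and $Tp_T\ge\kappa E$ for a constant $\kappa>0$, on which the lower bounds may depend. This covers $p_t=t^{-\alpha}$ and Liu and Ratliff's choice $p_t=\min\{1,c_0\sqrt{\log(2t)/t}\}$.

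**I.I.D. rewards.** Rewards lie in $[0,1]$. Let $N_a(t)$ count the plays of $a$ before round $t$. Then $\hat\mu_a(t)$ and $\hat\theta_a(t)$ are the two parties' empirical means, set to $0$ for an unplayed arm.

**Linear rewards.** The arms span $\mathbb R^d$, with $\mu_a=\langle s^\star,a\rangle$ and $\theta_a=\langle\nu^\star,a\rangle$. Arms and parameters lie in the unit ball, and the noise is conditionally 1-subgaussian. With $V_t=\sum_{s<t}A_sA_s^\top$ and agent rewards $R_s$, the agent uses
$$\hat s_t=V_t^\dagger\sum_{s<t}R_sA_s,\qquad \hat\mu_a(t)=\langle\hat s_t,a\rangle.$$
The principal's least-squares estimate is $\hat\nu_t$.

**Prices and regret.** The *price* of arm $a$ is $\pi_a^\star(t)=\max_b\hat\mu_b(t)-\hat\mu_a(t)$. The regret is $\mathrm{Reg}_T=\sum_t r_t$, where
$$r_t=\max_a\{\theta_a-\pi_a^\star(t)\}-\theta_{A_t}+\pi_{A_t}(t).$$
Note that $r_t\le2+\pi_{A_t}(t)$. Writing $\mathrm{gap}_t(a)=\max_b\{\theta_b+\hat\mu_b(t)\}-\theta_a-\hat\mu_a(t)$, we also have
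$$r_t=\mathrm{gap}_t(A_t)+\pi_{A_t}(t)-\pi^\star_{A_t}(t).\tag{1}$$
To *offer $y$ on $a$* is to post $y$ on $a$ and zero elsewhere.

**Definition 2.1.** The *switches* of a policy are round 1 and the rounds with $\pi(t)\ne\pi(t-1)$. A policy uses $S$ *plans* if there are stopping times $1=\tau_1<\dots<\tau_S$ such that, at the start of round $\tau_j$, it fixes incentives for all later rounds and follows them until $\tau_{j+1}$ (or the end).

A policy with $S$ switches, or with $S$ batches, uses at most $S$ plans. Let $\mathfrak R^{\rm sw}(T,S)\ge\mathfrak R^{\rm pl}(T,S)$ be the minimax expected regrets with at most $S$ switches and at most $S$ plans. The worst case is over instances with at most $K$ arms, or of dimension at most $d$.

**Remark 2.2 (Baseline).** Both quantities are $\Omega(\sqrt T)$. If the agent's rewards are identically zero, all prices vanish and the two-armed bandit lower bound applies (Lattimore and Szepesvári, 2020).

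**Remark 2.3 (Bisection with a moving price).** Bisect $[0,M]$ for the price of an arm, using $\ell$ offers. Suppose the price stays within $w$ of some $x\in[0,M]$, and each answer used is one the agent gave in a round without exploration. Accepted offers are then at least $x-w$, and rejected offers are at most $x+w$. So the final upper endpoint $y$ satisfies
$$x-w\le y\le x+w+M2^{-\ell}.$$

## 3. Lower Bounds from Two Arms

### 3.1 Hard Instances

Let $\xi_t$ be independent uniform signs. In both instances below, the principal wants arm 1 and the agent prefers arm 2.

- **$\mathrm{Lin}(\delta)$, for $0<\delta\le1/2$.** Here $d=1$, arm 1 is the number $\delta$, and arm 2 is the number $1$. We take $s^\star=1/2$, $\nu^\star=-1$, and agent noise $\xi_t/4$. Put $\rho=\delta^2$.
- **$\mathrm{Exp}(p)$.** The agent receives $0$ from arm 1 and $1/2+\xi_t/4$ from arm 2, while $\theta_1=1$ and $\theta_2=0$. In each round, with probability $p$, she plays arm 2 regardless of the incentive. Put $\rho=p$.

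In either case the agent learns about arm 2 at rate at least $\rho$, whatever the principal does. Let $I=\rho T$.

The following heuristic suggests the rates. Letting arm 2 be played $N\ge I$ times costs about $N$. The unavoidable observations then move the price by about $\sqrt{I/S}/N$ between switches, and this amount is overpaid in each round. Balancing the two costs gives $N=\sqrt T(I/S)^{1/4}$. In $\mathrm{Lin}(\delta)$ we may choose $\delta$ so that $I=N$, which gives $T^{2/3}S^{-1/3}$.

Plans need a different argument, because a schedule can influence where the price goes. We run two independent copies of the agent under the same schedule. If the schedule is usually just above both prices, the two prices are usually close to each other. Their difference is nearly a martingale, and a discrete form of Tanaka's formula limits the time it can spend near zero.

### 3.2 Main Result

**Theorem 3.1.** *Consider either instance, with $I\ge144$ and $\max\{\sqrt T,I\}\le\Gamma\le cT$. Every policy with $\mathbb E[\mathrm{Reg}_T]\le\Gamma$ satisfies*
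$$\mathbb E[\#\text{switches}]\ge c\,\frac{IT^2}{\Gamma^4},\qquad \mathbb E[\#\text{plans}]\ge c\,\frac{I^2T^2}{\Gamma^5}.$$
*This holds even if the policy knows the instance and observes all past rewards of the agent.*

The proof is in Appendix A.

## 4. Exploratory Agent & I.I.D. Rewards

### 4.1 Algorithm Description

For a large constant $C_1$, put
$$\ell=\lceil C_1\log(KT)\rceil,\quad \lambda=5K\ell^2,\quad J=\lfloor\min\{S/\lambda^2,E\}\rfloor,\quad Q=2E/J,\quad P_t=\sum_{s<t}p_s.$$
Assign round $t$ to *block* $\lfloor JP_t/E\rfloor$. There are at most $J$ blocks, and the $p_t$ in each sum to at most $Q$.

**Algorithm 1.** For each arm $b$ in turn, offer $2$ on $b$ until $N_b\ge n$. Then repeat the following *attempt*, cutting it off whenever a block ends.

1. *Survey.* For each arm $b$, bisect $[0,1]$ for its price with $\ell$ offers. Post each offer $4\ell+1$ times and use the majority answer. Call the result $y_b$.
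2. *Select.* Let $t_0$ be the next round. Choose $a$ maximizing $\hat\theta_a(t_0)+3\sqrt{\ell/N_a(t_0)}-y_a$, and put $w_a=2\sqrt{\ell/N_a(t_0)}$.
3. *Hold.* In rounds $t\ge t_0$, offer on $a$ the amount
$$z_t=\Big[y_a+h+w_a-\min_{b\ne a}\{y_b+\eta_b(P_t-P_{t_0})\}\Big]_+ .$$
4. *Stop* when $N_a$ has doubled, or when some $b\ne a$ has been played $B$ times since $t_0$. In the second case we say that $b$ *halts* the attempt.

If a block would need more than $\lambda$ attempts, post zero incentives from then on.

**Flat version.** Take $\eta_b=0$, $B=\infty$, and
$$n=\big\lceil24\lambda\max\{E,\sqrt TQ^{1/4}\}\big\rceil,\qquad h=24\lambda\sqrt Q/n.$$
Each hold uses one switch.

**Markdown version.** Take $\Lambda=10^4\lambda^2$, $N=\max\{\sqrt T,E,(TE)^{2/5}J^{-1/5}\}$, and
$$B=2\lceil\Lambda^2N/J\rceil,\qquad n=\Lambda^2BJ,\qquad h=\Lambda(1+Q/\sqrt B)/n.$$
The slopes are $\eta_b=2^{-\lfloor f_b/\ell\rfloor}$, where $f_b$ counts the earlier attempts of the current block halted by $b$. Each hold uses one plan.

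**Why a falling offer helps.** When the offer drops below the price, the agent replays her favorite arm until its empirical mean has fallen enough. This is a first-passage time of a nearly unbiased random walk, so it is usually short. The rare long episodes are cut off by a new plan. The price thus follows the offer without any feedback. The right slope depends on the unknown reward variance, and the halving rule finds it.

### 4.2 Main Result

**Theorem 4.1.** *For an exploratory agent, $K\ge2$ and $S\ge CK^2\log^4(KT)$,*
$$\mathfrak R^{\rm sw}(T,S)=\widetilde\Theta_K\big(\sqrt T+E+\sqrt T\,(E/S)^{1/4}\big),$$
$$\mathfrak R^{\rm pl}(T,S)=\widetilde\Theta_K\big(\sqrt T+E+(TE)^{2/5}S^{-1/5}\big).$$
*The flat and markdown versions of Algorithm 1 attain these rates. The lower bounds hold for all $S\ge1$ and lose no logarithmic factors.*

Taking $E=\widetilde\Theta(\sqrt T)$ gives the exponents $5/8$ and $3/5$. For $p_t=t^{-\alpha}$, polylogarithmically many plans suffice for $\widetilde O_K(\sqrt T)$ regret exactly when $\alpha\ge3/4$. Polylogarithmically many switches do not suffice for any $\alpha<1$. The proofs are in Appendices A.4 and B.

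## 5. Self-Interested Agent & Linear Rewards

### 5.1 Stabilizing Against One Arm

While the agent plays only arm $a$, her estimate moves along the single direction $V_t^{-1}a$. It is enough to damp this motion, and doing so has a dimension-free cost. We use a variant of $c$-optimal design (Elfving, 1952), where Liu and Ratliff use a $G$-optimal design.

**Lemma 5.1.** *For every $V\succ0$, arm $a$ and $N>0$, there is a distribution $\omega$ on at most $d+1$ arms such that $W=V+N\sum_b\omega_b\,bb^\top$ satisfies*
$$(b^\top W^{-1}a)^2\le a^\top W^{-1}a/N\qquad\text{for every arm }b.$$

For large constants $C_1,C_2$, put
$$\ell=\lceil C_1\log(dT)\rceil,\quad\beta=\sqrt{d\ell},\quad J=\min\Big\{\frac S{C_2\ell^3},\,d^2+\frac{\sqrt T}d\Big\},\quad n=\Big\lceil3\ell^2\Big(d^2+\frac{\sqrt T}d\Big)\Big\rceil.$$
Let $b_1,\dots,b_d$ be arms of maximal absolute determinant, ordered as in Lemma C.2.

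**Algorithm 2.** Warm up with three passes through $b_1,\dots,b_d$. In the first, offer $5d^3\sqrt\ell$ once on each arm. In the second, offer $5d\sqrt\ell$ for $d^2$ rounds on each. In the third, offer $5\sqrt\ell$ for $dn$ rounds on each. Then repeat the following *epoch*.

1. *Select.* In the current round $\tau$, post $\pi_b=\langle\hat\nu_\tau,b\rangle+3\beta\|b\|_{V_\tau^{-1}}+2\sqrt\ell$ on every arm $b$. Let $a=A_\tau$ and $v=\|a\|^2_{V_\tau^{-1}}$.
2. *Set parameters.* If $v\ge d^2/T$, the epoch is *short* and $(L,J')=(\lceil1/v\rceil,J/d)$. Otherwise it is *final* and $(L,J')=(T,J)$. Put $N=(L^2/J')^{1/3}$ and $h=2\sqrt{\ell/(NJ')}+2\ell^2/n$.
3. *Stabilize.* Take $\omega$ from Lemma 5.1 for $(V_{\tau+1},a,N)$. Offer $5\sqrt\ell$ on each arm $b$ for $\lceil N\omega_b\rceil$ rounds.
4. *Search and hold.* Repeat the following *window* until the epoch has had $L$ holding rounds. Bisect $[0,4\sqrt\ell]$ for the price of $a$ in $\ell$ rounds, obtaining $y$. Then hold the offer $y+5h$ on $a$ for $\lfloor k/J'\rfloor+1$ rounds, where $k$ counts the epoch's holding rounds before this window.

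If the next step would use the last switch, or post an amount outside $[0,25d^3\sqrt\ell]$, post zero incentives from then on.

### 5.2 Main Result

**Theorem 5.2.** *For linear rewards and all $d,S\ge1$,*
$$\mathfrak R^{\rm sw}(T,S)\ge\mathfrak R^{\rm pl}(T,S)\ge c\,\big(T^{2/3}S^{-1/3}+\sqrt T\big).$$
*If $S\ge Cd^2\log^3(dT)$, Algorithm 2 uses at most $S$ switches and has expected regret*
$$\widetilde O\big(T^{2/3}S^{-1/3}+d^{3/2}\sqrt T+d^4\big).$$

The lower bound applies in particular to Liu and Ratliff's linear algorithm, so no sharper analysis can lower its exponent. The upper bound does not depend on $K$ and needs no a priori bound on $\|\hat s_t\|$. The proofs are in Appendices A.4 and C.

## 6. Conclusion & Future Work

Against a learning agent, the number of incentive revisions changes the exponent of the regret. With polylogarithmically many switches, the best exponent is $2/3$ for linear rewards and $5/8$ for Liu and Ratliff's exploratory agent. Schedules improve the second to $3/5$ and leave the first unchanged.

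We have not optimized the dependence on $K$, the lower-order dependence on $d$, or the running time. The hard linear instance has an arm whose length shrinks with $T$, and we do not know the rate when all arms have unit length.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
- S. Chawla, N. Devanur, A. Karlin, B. Sivan. Simple pricing schemes for consumers with evolving values. SODA, 2016.
- W. C. Cheung, D. Simchi-Levi, H. Wang. Dynamic pricing and demand learning with limited price experimentation. *Oper. Res.*, 2017.
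- O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.*, 2006.
- I. Dogan, Z.-J. M. Shen, A. Aswani. When the agent learns too: Learning to incentivize with unobserved rewards. arXiv:2308.06717, 2023.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- Y. Feng, A. Rezaeimoghadam. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Liu, L. J. Ratliff. Principal-agent bandit games with self-interested and exploratory learning agents. ICML, 2025. arXiv:2412.16318.
- M. Miller, D. Orr. A model of the demand for money by firms. *Q. J. Econ.*, 1966.
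- R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Learning to price against a moving target. ICML, 2021.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- A. Scheid et al. Incentivized learning in principal-agent bandit games. ICML, 2024.

## Appendix A. Omitted Proofs of the Lower Bounds

### A.1 Notations and Nice Event

We treat both instances together, setting $\delta=0$ in $\mathrm{Exp}(p)$. Let $\mathcal F_t$ contain the principal's random seed and everything before the agent's move in round $t$. Put $u_t=\delta$ if arm 1 is played and $u_t=1$ otherwise, and define
$$V_t=\sum_{s<t}u_s^2,\qquad W_t=\sum_{s<t}u_s\xi_s,\qquad Y_t=W_t/V_t .$$
In both instances $\theta_1-\theta_2=1-\delta$. When $V_t>0$, we also have $\hat\mu_2(t)-\hat\mu_1(t)=(1-\delta)(\frac12+\frac{Y_t}4)$. Define $q_t$ and $Z_t$ by
$$\pi_1(t)-\pi_2(t)=(1-\delta)\big(\tfrac12+\tfrac{q_t}4\big),\qquad Z_t=q_tV_t-W_t=V_t(q_t-Y_t).$$
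We use three facts.

**(A1)** $\mathbb E[u_t^2\mid\mathcal F_t]\ge\rho$, with equality if $Z_t>0$. If $Z_t<0$, arm 2 is played. This follows from the agent's rule.

**(A2)** Always $r_t\ge0$. If $V_t>0$ and $|Y_t|\le1$, then $r_t\ge1/8$ when arm 2 is played, and $r_t\ge Z_t/(8V_t)$ when arm 1 is played.

Indeed, a maximizer is paid at least its price, and in $\mathrm{Exp}(p)$ arm 2 has price zero. So (1) gives $r_t\ge0$. If $|Y_t|\le1$, then $\pi_1^\star(t)=(1-\delta)(\frac12+\frac{Y_t}4)\le\frac34(1-\delta)$. Arm 2 therefore loses at least $(1-\delta)/4$, and arm 1 is overpaid by at least $(1-\delta)(q_t-Y_t)/4$.

**(A3)** Let $W^*_v=\max\{|W_t|:V_t\le v\}$. Then $\mathbb P(W_v^*\ge x)\le v/x^2$ and $\mathbb EW^*_v\le2\sqrt v$.

These are Doob's inequalities for $\sum_{s<t}u_s\xi_s\mathbf 1\{V_{s+1}\le v\}$. This sum is a martingale with second moment at most $v$, because $u_s$ is chosen before $\xi_s$.

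Now set
$$\bar V=66\Gamma,\qquad\epsilon=12/\sqrt I\le1,\qquad H=2\cdot10^5\,\Gamma^2/T.$$
The hypotheses give $2\le H\le\bar V$ if $c$ is small. Call round $t$ *regular* if $I/4\le V_t\le\bar V$ and $|Y_t|\le\epsilon$.

Let $t_1=\lceil T/2\rceil+1$, and let $\mathcal T$ be the set of $t\in[t_1,T]$ such that all rounds in $[t_1,t]$ are regular. Then $\{t\in\mathcal T\}\in\mathcal F_t$. A round of $\mathcal T$ is *tight* if $0\le Z_t\le H$ and *loose* otherwise. Let $n_{\rm tight}$ and $n_{\rm loose}$ be the expected numbers of such rounds.

**Lemma A.1.** $n_{\rm loose}\le T/200$ *and* $n_{\rm tight}\ge T/10$.

*Proof.* By (A1) and (A2), each loose round costs at least $H/(8\bar V)$. Hence $n_{\rm loose}\le8\bar V\Gamma/H\le T/200$.

Each of the following events fails with probability at most $1/8$.

- $V_{t_1}\ge I/4$. This is certain in $\mathrm{Lin}(\delta)$. In $\mathrm{Exp}(p)$, Chebyshev's inequality bounds the failure probability by $8/I$.
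- $|Y_t|\le\epsilon$ whenever $V_t\ge I/4$. Apply (A3) with $v=2^{k+1}I/4$ and $x=\epsilon2^kI/4$. Summing over $k\ge0$ gives $16/(\epsilon^2I)=1/9$.
- $\mathrm{Reg}_T\le8\Gamma$, by Markov's inequality.

Suppose all three hold. Arm 2 is played at most $I/4+1$ times before $V_t$ reaches $I/4$, and at most $64\Gamma$ times afterwards by (A2). So $V_t\le I+I/4+1+64\Gamma\le\bar V$, and every round from $t_1$ on is regular. Thus $\mathbb E|\mathcal T|\ge T/8$, and $n_{\rm tight}\ge T/8-T/200\ge T/10$. ∎

### A.2 Proof of Theorem 3.1 for Switches

Let $S\ge1$ be the expected number of switches. It suffices to show $S\ge I/(10^6H^2)$, so we may assume $I\ge10^6H^2$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(z)=[\min\{z,4H-z\}]_+$. Then $\phi$ is $2H$-Lipschitz and takes values in $[0,4H^2]$. It vanishes for $z\le0$ and is constant for $z\ge4H$. For $0\le u\le1$,
$$\frac{\phi(z+u)+\phi(z-u)}2-\phi(z)=\frac12\int_{-u}^u(u-|x|)\,\phi''(z+x)\,dx.$$
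This is at least $u^2/4$ if $0\le z\le H$, and at least $-u^2/2$ for every $z$.

For $t\in\mathcal T$ let $\Delta_t=\phi(Z_t+q_tu_t^2-u_t\xi_t)-\phi(Z_t)$. There are three cases.

- If $Z_t<0$, then $\Delta_t\ge0$.
- If $Z_t>5H$, then $q_t>Y_t\ge-1$. Both arguments of $\phi$ exceed $4H$, so $\Delta_t=0$.
- If $0\le Z_t\le5H$, then $|q_t|\le\epsilon+20H/I\le1/(16H)$. Dropping $q_tu_t^2$ therefore changes $\phi$ by at most $u_t^2/8$. By (A1), $\mathbb E[\Delta_t\mid\mathcal F_t]$ is at least $\rho/8$ if $Z_t\le H$, and at least $-\rho$ otherwise.

When $\pi(t+1)=\pi(t)$ we have $\Delta_t=\phi(Z_{t+1})-\phi(Z_t)$. The sum of $\Delta_t$ over a run of constant incentives thus telescopes to at most $4H^2$. By Lemma A.1,
$$4H^2S\ \ge\ \mathbb E\sum_{t\in\mathcal T}\Delta_t\ \ge\ \rho\Big(\frac{n_{\rm tight}}8-n_{\rm loose}\Big)\ \ge\ \frac I{200}.\qquad∎$$

### A.3 Proof of Theorem 3.1 for Plans

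Let $S\in[1,T]$ be the expected number of plans, and let $L=\lceil T/S\rceil$. Fix a power of two $v\in[1,\bar V]$ and consider the interval $\mathcal T_v=\{t\in\mathcal T:v\le V_t<2v\}$. Cut it at each new plan and at each multiple of $L$. The resulting pieces have length at most $L$, their endpoints are stopping times, and their expected number is at most $2S$.

Write $Y_{t+1}-Y_t=m_t+\zeta_t$, where
$$m_t=\frac{u_t\xi_t}{V_{t+1}},\qquad\zeta_t=-\frac{u_t^2W_t}{V_tV_{t+1}}.$$
For $t\in\mathcal T_v$, the term $m_t$ has conditional mean zero, $|m_t|\le1/v$, and $\mathbb E[m_t^2\mid\mathcal F_t]\ge\rho/(9v^2)$. Since $\sum_{t\in\mathcal T_v}u_t^2\le2v$, (A3) gives
$$\sum_{t\in\mathcal T_v}m_t^2\le\frac2v,\qquad\mathbb E\sum_{t\in\mathcal T_v}|\zeta_t|\le\frac2v\,\mathbb EW^*_{2v}\le\frac6{\sqrt v}.\tag{2}$$

**One piece.** Condition on $\mathcal F_\sigma$, where $\sigma$ is the first round of a piece. Let $g_t$ be the conditional probability that $t$ lies in this piece and is tight.

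Run two conditionally independent continuations of the game, and freeze each when its own piece ends. Let $D_t=Y_t-Y_t'$ be the difference of their estimates, so $D_\sigma=0$. With probability $g_t^2$, round $t$ is a tight round of the piece in both copies. The copies then share the same $q_t$, because they follow the same schedule. Hence $|D_t|\le h$, where $h=H/v$.

Let $\psi(x)=x^2/(6h)$ for $|x|\le3h$, and $\psi(x)=|x|-3h/2$ otherwise. This function is convex and 1-Lipschitz, and $\psi(x)\le|x|$.

By convexity, adding $m_t-m'_t$ to $D_t$ never decreases $\psi$ in conditional expectation. When both copies are tight, the argument stays in $[-3h,3h]$, so the expected increase is at least
$$\frac{2\rho}{9v^2}\cdot\frac1{6h}=\frac\rho{27vH}.$$
Adding $\zeta_t-\zeta_t'$ loses at most $|\zeta_t|+|\zeta'_t|$. Summing over $t$, and bounding the final value of $\psi(D)$ by $|D|$, gives
$$\frac\rho{27vH}\sum_tg_t^2\le\mathbb E\Big[\,2\Big|\sum_{t\in\text{piece}}m_t\Big|+4\sum_{t\in\text{piece}}|\zeta_t|\ \Big|\ \mathcal F_\sigma\Big].\tag{3}$$

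**All pieces.** By Cauchy–Schwarz, orthogonality of martingale increments, and (2),
$$\mathbb E\sum_{\text{pieces}}\Big|\sum_{t\in\text{piece}}m_t\Big|\le\sqrt{2S\cdot2/v}.$$
Together with (2) and (3), this yields $\mathbb E\sum_{\text{pieces}}\sum_tg_t^2\le756H\sqrt{vS}/\rho$.

The expected number of tight rounds in $\mathcal T_v$ is $\mathbb E\sum_{\text{pieces}}\sum_tg_t$. This sum has at most $2SL\le4T$ nonzero terms in expectation. By Cauchy–Schwarz it is at most $C(TH\sqrt{vS}/\rho)^{1/2}$.

These bounds grow geometrically in $v$. Summing them and using Lemma A.1,
$$T/10\le C\big(TH\sqrt{\bar VS}/\rho\big)^{1/2}.$$
Hence $S\ge cI^2/(H^2\bar V)$, which is the claim. ∎

### A.4 Lower Bounds in Theorems 4.1 and 5.2

Let $c_1>0$ be a small constant.

**Linear rewards.** Take $\Gamma=c_1T^{2/3}S^{-1/3}$. If $\Gamma<\sqrt T$, use Remark 2.2. Otherwise take $\mathrm{Lin}(\delta)$ with $\delta^2=\Gamma/T$, so that $I=\Gamma$. By Theorem 3.1, regret at most $\Gamma$ requires $cT^2/\Gamma^3=cS/c_1^3>S$ plans.

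**Exploratory agent.** Take $\mathrm{Exp}(p_T)$, so that $I\ge\kappa E$. Here $|Y_t|\le1$ whenever $V_t>0$. By (A2), every play of arm 2 after the first costs at least $1/8$. With Remark 2.2, the minimax regret is therefore $\Omega(\sqrt T+I)$.

Take $\Gamma=c_1\sqrt T(I/S)^{1/4}$ for switches and $\Gamma=c_1(TI)^{2/5}S^{-1/5}$ for plans. If $\Gamma<\max\{\sqrt T,I\}$, we are done. Otherwise $I\ge144$ and $\Gamma\le cT$, so Theorem 3.1 shows that regret at most $\Gamma$ requires more than $S$ switches or plans, respectively. ∎

## Appendix B. Omitted Proof of the Upper Bounds in Theorem 4.1

Algorithm 1 uses at most $K+J\lambda(K\ell+1)+1\le J\lambda^2\le S$ switches in the flat version, and as many plans in the markdown version. In both versions
$$n\ge\max\{8E,\ell\},\qquad24\lambda/n\le h\le1.$$
All offers are $O(1)$, so every round has regret $O(1)$. If an attempt ever starts, then $n\le T$.

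### B.1 Nice Event

Let $\sigma_b\le1/2$ be the standard deviation of the agent's reward on arm $b$. For large $C_1$, the following hold together with probability at least $1-1/T$. Call this event $\mathcal E$.

- **(B1)** Any $j$ consecutive agent rewards on $b$ have sum within $\min\{\sigma_b\sqrt{j\ell}+\ell,\sqrt{j\ell}\}$ of $j\mu_b$. Also $|\hat\theta_b(t)-\theta_b|\le\sqrt{\ell/N_b(t)}$ for all $b,t$.
- **(B2)** Every interval $[s,t)$ contains at most $2(P_t-P_s)+\ell$ exploration rounds.

This follows from the Bernstein, Hoeffding and martingale Chernoff bounds, with a union bound.

Suppose $b$ has had $k$ plays with centered reward sum $W$, and then gets $j$ more with centered sum $X_j$. Its empirical mean changes by
$$\frac{X_j-jW/k}{k+j}.\tag{4}$$
On $\mathcal E$, the absolute value of (4) is at most $2\sqrt{\ell/k}$, and also at most $(2\sigma_b\sqrt{j\ell}+\ell)/k$.

In an attempt, put $\gamma_b=\sigma_b/N_b(t_0)\le1/(2n)$. After $t_0$, any run of at most $2x+\ell+1$ plays of $b$ then moves $\hat\mu_b$ by at most
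$$M_b(x):=3\gamma_b\sqrt{x\ell}+3\ell/n.\tag{5}$$

### B.2 Proof of the Upper Bounds

We work on $\mathcal E$.

**The survey.** After the warm-up, $p_t\le E/t\le1/8$. By (B2), at most $2\ell$ of any $4\ell+1$ consecutive rounds are explorations. So each majority answer was given in some round without exploration.

A survey lasts at most $\lambda$ rounds, and each round moves each price by at most $1/n$. Remark 2.3 gives $|y_b-\pi^\star_b(t_0)|\le2\lambda/n$. Hence $y_a-y_b$ is within $h/2$ of $\hat\mu_b(t_0)-\hat\mu_a(t_0)$.

**The selected arm.** For $t\ge t_0$, the quantity $\theta_b+\hat\mu_b(t)$ is within $3\sqrt{\ell/N_b(t_0)}$ of $\hat\theta_b(t_0)+\hat\mu_b(t_0)$. The choice of $a$ therefore gives $\mathrm{gap}_t(a)\le3w_a+h$.

**The hold.** Define $L_b(t)=\hat\mu_b(t_0)-\eta_b(P_t-P_{t_0})$. Since $|\hat\mu_a(t)-\hat\mu_a(t_0)|\le w_a$,
$$\max_{b\ne a}L_b(t)-\hat\mu_a(t)+\frac h2\ \le\ z_t\ \le\ \Big[\max_{b\ne a}L_b(t)-\hat\mu_a(t)\Big]_++2h+2w_a.\tag{6}$$
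Call a holding round a *refusal for $b$* if the agent plays $b\ne a$ without exploring. By (6),
$$\text{a refusal for $b$ in round $t$ implies }\ \hat\mu_b(t)\ge L_b(t)+h/2.\tag{7}$$

Suppose that no block needs more than $\lambda$ attempts, and that in every holding round
$$\hat\mu_b(t)\ge L_b(t)-h\quad\text{for all }b\ne a.\tag{8}$$
Then (6) gives $z_t-\pi_a^\star(t)\le3h+2w_a$. By (1), a holding round with $A_t=a$ has regret at most $4h+5w_a$. Since $N_a(t)\le2N_a(t_0)$, the terms $w_a$ sum to $O(\sqrt{KT\ell})$ over the horizon.

Every other round is a warm-up round, a survey round, an exploration or a refusal. Hence
$$\mathrm{Reg}_T=O\big(Kn+E+J\lambda^2+hT+\sqrt{KT\ell}+\#\text{refusals}\big).\tag{9}$$

**Flat version.** Here $M_b(Q)<h/2$. Before a first refusal, each $b\ne a$ is played at most $2Q+\ell$ times in the hold. By (5) and (7), no refusal ever occurs, and (8) holds. At most $K\ell$ attempts end by doubling, so no block needs more than $\lambda$ attempts. Since $hT\le\sqrt TQ^{1/4}$, (9) is $\widetilde O_K(E+\sqrt T(E/J)^{1/4})$.

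**Markdown version.** By Lemma B.1 below, the assumptions of (9) hold outside a further event of probability at most $1/T$. There are at most $J\lambda KB=\widetilde O_K(N)$ refusals. Also $n=\widetilde O_K(N)$, and
$$hT\le\frac TN+\frac{2TE}{N^{3/2}\sqrt J}\le3N.$$
So (9) is $\widetilde O_K(N)$.

Finally, either $J\ge S/(2\lambda^2)$ or $J\ge E/2$. The first case gives the stated bounds. In the second, both bounds are $\widetilde O_K(\sqrt T+E)$, using $T^{2/5}E^{1/5}\le\max\{\sqrt T,E\}$. The failure events add $O(1)$ to the expected regret. ∎

### B.3 Supporting Lemmas

**Lemma B.1.** *Consider the markdown version. On $\mathcal E$, outside an event of probability at most $1/T$, condition (8) always holds and every block has fewer than $\lambda$ attempts.*

*Proof.* The parameters satisfy
$$\Lambda^2Q\le B\le n/\Lambda^2,\qquad nh\ge\Lambda Q/\sqrt B,\qquad 3\ell/n<h/8.$$
For each attempt define the critical slope
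$$\eta_b^\star=\max\Big\{\frac h{8Q},\ \frac{72\gamma_b^2\ell}h\Big\}\le1.$$
It is nonincreasing from one attempt to the next, because $N_b$ only grows. Call $b$ *stiff* if the first term attains the maximum, and *soft* otherwise.

*Step 1: if $\eta_b\ge\eta_b^\star$, then (8) holds for $b$.* Let $s\in[t_0,t]$ be the last round with $\hat\mu_b(s)\ge L_b(s)$, and put $x=P_t-P_s$. By (7), there is no refusal for $b$ in $(s,t)$. So $b$ is played at most $2x+\ell+1$ times in $[s,t)$, and (5) gives
$$\hat\mu_b(t)-L_b(t)\ge\eta_bx-M_b(x)\ge-\frac{9\gamma_b^2\ell}{4\eta_b}-\frac{3\ell}n\ge-h.$$

*Step 2: a stiff arm with $\eta_b\le2\eta_b^\star$ does not halt the attempt.* Stiffness gives $M_b(Q)<h/4$ and $\eta_bQ\le h/4$. By (5) and (7), there is no first refusal for $b$. So $b$ is played at most $2Q+\ell<B$ times.

*Step 3: a soft arm with $\eta_b\le2\eta^\star_b$ rarely halts the attempt.* Put $k=N_b(t_0)$ and $x_0=\sigma_b\ell\sqrt B/\Lambda$.

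Softness gives $\ell/n\le h/24\le\gamma_b\sqrt{Q\ell}$. Multiplying by $k\ge n$ shows $\ell\le\sigma_b\sqrt{Q\ell}\le x_0$. We also get
$$M_b(Q)\le6\gamma_b\sqrt{Q\ell}\le\frac{6x_0}k,\qquad\eta_bQ\le\frac{72\gamma_b\ell Q}{nh}\le\frac{72x_0}k.$$
In the notation of (4), for $j\le B$,
$$j|W|/k\le\sigma_b\sqrt{B\ell}\sqrt{B/k}+\ell\le2x_0.$$

Suppose $X_j\le-158x_0$ for some $j\le B/2$. By (4), after these $j$ plays $\hat\mu_b$ has fallen by at least $78x_0/k\ge\eta_bQ+M_b(Q)$. By (5), explorations alone cannot then lift it above $\hat\mu_b(t_0)-\eta_bQ\le L_b(t)$. By (7), there is no further refusal for $b$. Hence $b$ is played at most $B/2+2Q+\ell<B$ times.

Call an attempt *unlucky for $b$* if $b\ne a$ is soft, is played at least $B/2$ times in the hold, and has $X_j>-158x_0$ for all $j\le B/2$. The rewards after $t_0$ are fresh samples. By Lemma B.2, given the history at $t_0$, the attempt is unlucky for $b$ with probability at most
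$$\frac{3\cdot159\,x_0}{\sigma_b\sqrt{B/2}}\le\frac{700\,\ell}\Lambda\le\frac1{8\lambda}.$$
This estimate does not condition on $\mathcal E$.

The algorithm runs at most $\lambda$ attempts in a block. So a given block has $\ell$ attempts unlucky for $b$ with probability at most $\binom\lambda\ell(8\lambda)^{-\ell}\le8^{-\ell}$. We exclude this for all arms and blocks, at a total probability of at most $1/T$.

*Step 4: the slopes never become too small.* Suppose $\eta_b<\eta_b^\star$ in some attempt. Then $\eta_b<1$, so $b$ halted $\ell$ earlier attempts of the block with slope $2\eta_b$. That slope was at most twice the critical slope of each of those attempts. By Steps 2 and 3, all of them were unlucky for $b$, which we have excluded.

Hence $\eta_b\ge\eta_b^\star$ always, and Step 1 gives (8). Moreover $\eta_b\ge h/(8Q)\ge1/(16T^2)$, so each arm halts at most $\ell^2$ attempts per block. A block therefore has at most $K\ell^2+K\ell+1<\lambda$ attempts. ∎

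The next estimate is standard.

**Lemma B.2.** *Let $X_j$ be a random walk from $0$ with i.i.d. mean-zero steps in $[-1,1]$ of variance $\sigma^2>0$. For $x>0$ and $m\ge1$,*
$$\mathbb P\Big(\min_{j\le m}X_j>-x\Big)\le\frac{3(x+1)}{\sigma\sqrt m}.$$

*Proof.* Let $y=\sigma\sqrt m$. We may assume $y\ge x+1$. Let $\tau$ be the exit time from $(-x,y)$. Then $X_\tau\in[-x-1,y+1]$ has mean zero, so $\mathbb P(X_\tau\ge y)\le(x+1)/y$. Also $\sigma^2\mathbb E\tau=\mathbb EX_\tau^2\le(x+1)(y+1)$. Markov's inequality gives $\mathbb P(\tau>m)\le2(x+1)/y$. Adding the two bounds proves the claim. ∎

## Appendix C. Omitted Proof of the Upper Bound in Theorem 5.2

### C.1 Nice Event

By Cramer's rule, every arm is a combination of $b_1,\dots,b_d$ with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). So $G=\sum_ib_ib_i^\top$ satisfies $\|a\|^2_{G^{-1}}\le d$ for all arms, and $\det(G+V_t)\le(1+T)^d\det G$.

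Let $\varepsilon_s$ be the agent's noise. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}\varepsilon_sA_s\Big\|^2_{(G+V_t)^{-1}}\le\log\frac{\det(G+V_t)}{\det G}+2\log\frac1\delta.$$
The same holds for the principal's noise. When $V_t\succeq G$, we have $V_t^{-1}\preceq2(G+V_t)^{-1}$. Together with Azuma's inequality, this shows that the following event $\mathcal E$ has probability at least $1-(dT)^{-4}$.

- **(C1)** $|\sum_{t\le s<t'}\varepsilon_s|\le\sqrt{\ell(t'-t)}$ for all $t<t'$.
- **(C2)** Whenever $V_t\succeq G$, both $|\langle\hat s_t-s^\star,b\rangle|$ and $|\langle\hat\nu_t-\nu^\star,b\rangle|$ are at most $\beta\|b\|_{V_t^{-1}}$ for all arms $b$.

Incentives are capped at $25d^3\sqrt\ell$, so the complement of $\mathcal E$ adds $O(1)$ to the expected regret.

### C.2 Proof of the Upper Bound

We work on $\mathcal E$.

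**Warm-up.** After $b_1,\dots,b_k$ have been played once each, $\hat s_t$ lies in their span and interpolates $k$ rewards of size at most $2\sqrt\ell$. Lemma C.2 gives $|\langle\hat s_t,b_j\rangle|\le2d^2\sqrt\ell$ for all $j$. Hence $|\hat\mu_a(t)|\le2d^3\sqrt\ell$ for all arms.

By (C2), this bound improves to $2d\sqrt\ell$ after the first pass and to $2\sqrt\ell$ after the second. So all warm-up offers are accepted, all later prices lie in $[0,4\sqrt\ell]$, and all stabilization offers are accepted.

The warm-up costs $\widetilde O(d^4+d^2n)=\widetilde O(d^4+d\sqrt T)$. If it finishes, then $T\ge n\ge d^2$, and from then on
$$|b^\top V_t^{-1}b'|\le1/n\quad\text{for all arms }b,b'.\tag{10}$$

**One epoch.** By (C2), for $t\ge\tau$ the quantity $\theta_b+\hat\mu_b(t)$ is within $3\beta\|b\|_{V_\tau^{-1}}$ of $\langle\hat\nu_\tau,b\rangle+\hat\mu_b(\tau)$. The agent chose $a$ in round $\tau$, so $\mathrm{gap}_t(a)\le6\beta\sqrt v$.

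Each completed window multiplies $k+J'$ by at least $1+1/(2J')$. An epoch therefore has at most $J'\ell$ windows.

By Lemma C.1 and (1), a holding round costs at most $10h+6\beta\sqrt v$. The other $\widetilde O(N+J')$ rounds cost $\widetilde O(1)$ each, where we used $J'\ge d$. Since $L/\sqrt{NJ'}=N$, the epoch costs
$$\widetilde O\big(N+J'+L/n+L\sqrt{dv}\big).$$

**All epochs.** A completed short epoch at least doubles $\det V_t$, because $Lv\ge1$. So there are at most $d\ell$ short epochs. Each has
$$L\le2T/d^2,\qquad N\le\frac2d\Big(\frac{T^2}J\Big)^{1/3},\qquad L\sqrt{dv}\le2\sqrt{T/d}.$$
The final epoch has $N=(T^2/J)^{1/3}$ and $L\sqrt{dv}\le d^{3/2}\sqrt T$. Since $T/n\le d\sqrt T$, the total regret is
$$\widetilde O\big((T^2/J)^{1/3}+d^{3/2}\sqrt T+d^4\big).$$
Either $J=S/(C_2\ell^3)$ or $(T^2/J)^{1/3}\le d^{1/3}\sqrt T$. Both cases give the stated bound.

An epoch uses $O(J'\ell^2)$ switches, so the total is $O(J\ell^3)<S$ for large $C_2$. All posted amounts lie in $[0,25d^3\sqrt\ell]$. Hence the fallback to zero incentives is never triggered on $\mathcal E$. ∎

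### C.3 Supporting Lemmas

*Proof of Lemma 5.1.* Choose $\omega$ to minimize $a^\top W^{-1}a$ over all distributions on $\mathcal A$. Put $x=W^{-1}a$ and $\gamma=\max_b|b^\top x|$.

The derivative of the objective in $\omega_b$ is $-N(b^\top x)^2$. So $\omega$ is supported on arms with $|b^\top x|=\gamma$, and
$$a^\top x=x^\top Wx\ge N\gamma^2.$$
By Carathéodory's theorem, we can reduce the support to $d+1$ arms while preserving the vector $\sum_b\omega_b(b^\top x)b$. This preserves the equation $Wx=a$, and hence $x$ and the inequality. ∎

**Lemma C.1.** *On $\mathcal E$, in every holding round the agent plays $a$ and is overpaid by at most $10h$.*

*Proof.* We use induction over the holding rounds of an epoch. After $k$ of them, $V_t=W_k+F$, where $W_k=W+kaa^\top$. The matrix $F=\sum_bf_b\,bb^\top$ collects the rounding in the stabilization step and the search rounds. Thus $f_b\ge0$ and $\sum_bf_b\le d+1+J\ell^2\le n$.

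Let $w=a^\top W^{-1}a$. For $k\ge1$, the Sherman–Morrison formula and Lemma 5.1 give
$$|b^\top W_k^{-1}a|=\frac{|b^\top W^{-1}a|}{1+kw}\le\frac{\sqrt{w/N}}{1+kw}\le\frac1{2\sqrt{Nk}}.$$
Using $V_t^{-1}=W_k^{-1}-V_t^{-1}FW_k^{-1}$ and (10), we obtain
$$|b^\top V_t^{-1}a|\le1/\sqrt{Nk}\quad\text{for all arms }b.\tag{11}$$

Consider a window that starts in round $t_0$, after $k_0$ holding rounds. For any round $t$ of this window,
$$\hat\mu_b(t)-\hat\mu_b(t_0)=\sum_{t_0\le s<t}(b^\top V_t^{-1}A_s)\big(\varepsilon_s+\langle s^\star-\hat s_{t_0},A_s\rangle\big).$$
By (10), (C1) and (C2), each of the at most $\ell$ search rounds contributes at most $2\sqrt\ell/n$ in absolute value.

The sum also contains $j\le k_0/J'$ consecutive holding rounds. If $j\ge1$, then $k_0\ge1$ and $\|a\|^2_{V_{t_0}^{-1}}\le1/k_0$. By (11), these rounds contribute at most
$$\frac1{\sqrt{Nk_0}}\Big(\sqrt{j\ell}+\frac{j\beta}{\sqrt{k_0}}\Big)\le\frac1{\sqrt N}\Big(\sqrt{\frac\ell{J'}}+\frac{\sqrt{d\ell}}{J'}\Big)\le2\sqrt{\frac\ell{NJ'}},$$
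where the last step uses $J'\ge d$.

So every estimate stays within $h$ of its value at $t_0$, and the price of $a$ stays within $2h$. Remark 2.3 gives $\pi_a^\star(t_0)-2h\le y\le\pi_a^\star(t_0)+3h$. Hence $0<y+5h-\pi^\star_a(t)\le10h$. ∎

The last lemma controls the agent's estimates before $V_t$ has full rank.

**Lemma C.2.** *Any basis $b_1,\dots,b_d$ of $\mathbb R^d$ can be ordered so that, for all $j$ and $k$, the orthogonal projection of $b_j$ onto $\mathrm{span}(b_1,\dots,b_k)$ has a coefficient vector of Euclidean norm at most $d^{3/2}$.*

*Proof.* For $U\subseteq[d]$, let $D(U)$ be the Gram determinant of $(b_i)_{i\in U}$. Let $U_k$ be a random $k$-set drawn with probability proportional to $D(U)$, as in volume sampling (Deshpande et al., 2006).

The measure proportional to $D$ on all subsets is determinantal, and hence strongly Rayleigh. A strongly Rayleigh measure conditioned on size $k$ is stochastically dominated by the same measure conditioned on size $k+1$, provided both sizes have positive probability (Borcea et al., 2009, Sections 3.3 and 4.3). We can therefore couple the sets so that $U_1\subset\dots\subset U_d$.

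For $i\in U$ and $j\notin U$, Cramer's rule bounds the squared coefficient of $b_i$ in the projection of $b_j$ by $D(U-i+j)/D(U)$. Each $k$-set arises as $U-i+j$ in exactly $k(d-k)$ ways. Hence
$$\mathbb E\sum_{k=1}^d\ \sum_{i\in U_k,\ j\notin U_k}\frac{D(U_k-i+j)}{D(U_k)}=\sum_{k=1}^dk(d-k)\le d^3.$$
Some chain makes the sum at most $d^3$, and this chain defines the required order. ∎
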